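# Strategy-proof Choice of Social Acts without Unanimity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the deterministic strategy-proof social choice functions over acts when there are finitely many states and outcomes and agents have strict subjective expected utility preferences. We impose no other axiom, so arbitrary feasibility constraints are covered. Our main result shows that every such function is a product, over disjoint events, of votes between two subacts, two-outcome rules and bilateral top selections, except that an agent may amend outcomes that her own report already determines. Conversely, an amended product is strategy-proof exactly when each agent's amendments satisfy an incentive inequality that does not involve the amendments of the others. With at least three outcomes, we deduce an explicit list of the neutral strategy-proof rules and recover the unanimous rules of Bahel and Sprumont (2020).

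**Keywords:** social choice functions; social acts; strategy-proofness; feasibility constraints

**JEL Classification:** D71; D81; D82

## 1 Introduction

A group must commit to a plan before it learns the state of nature, and its members disagree about both the value of outcomes and the likelihood of states. Bahel and Sprumont (2020) model this as the choice of an act by subjective expected utility maximizers. They show that the unanimous and strategy-proof social choice functions (SCFs) are the locally bilateral top selections. Building on their theorem, Panda and Pramanik (2026) prove that only the dictatorships among these rules are obviously strategy-proof in the sense of Li (2017).

Both results rest on unanimity, which here is also an assumption about feasibility. It requires that a favorite outcome can be delivered in all states at once. This fails when a budget links the states, and it fails when a committee chooses from a short list of plans. Bahel and Sprumont also let the available outcomes vary with the state, but the feasible set then remains a Cartesian product. Their analysis leaves open what strategy-proofness alone permits.

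In this paper, we answer that question for finite sets of states and outcomes and strict preferences. Our main result, Theorem 2, shows that agents can share a decision in only three ways. They can vote between two fixed subacts, they can decide where each of two fixed outcomes occurs, or two of them can divide an event between their favorite outcomes. Every strategy-proof SCF runs such rules on disjoint events. The only further freedom is that an agent may amend an outcome that her own report has already determined. Along the way we obtain a second characterization, Theorem 1. An SCF is strategy-proof if and only if it is a product of menu choices and votes once the rankings of outcomes are fixed, and a statewise dominance condition links different rankings.

Each theorem contains a compatibility condition, and we do not enumerate its solutions in general. With at least three outcomes, the condition disappears under either neutrality or unanimity, and we obtain explicit lists.

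Our paper contributes to the literature on strategy-proof choice with additive preferences. The closest work besides the papers above is Bahel (2024). He shows that anonymous, strategy-proof and range-unanimous SCFs over acts decompose into binary factors, and he describes those factors in more detail than we do. Anonymity excludes every state with three possible outcomes, and these states are our main difficulty. Bahel and Sprumont (2021) study the choice of sets under monotonic additive preferences, and Amanatidis et al. (2017) study the division of goods between two agents. Both problems correspond to two outcomes with known rankings, and their decompositions are precursors of Theorem 1. Le Breton and Sen (1999), Barberà, Massó and Neme (2005) and Reffgen and Svensson (2012) study separable or additive domains, the last two under constraints. There, values vary independently across coordinates, whereas here one valuation applies in every state.

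We also borrow several ideas. The analysis of adjacent reports goes back to Gibbard (1977), and Farace (2026) uses the commutation of two agents' changes on ordinal domains. Claim 3 is a version of an argument of Börgers (1993). Ownership of a state parallels the notion of control in Amanatidis et al. (2017), and Claim 7 is modeled on circuit exchange in matroids.

Section 2 describes the model and Section 3 defines the rules. Section 4 states and proves the results. Section 5 concludes.

## 2 The Model

Let $N=\{1,\dots,n\}$ be the set of agents, with $n\ge2$. The set of states $\Omega$ is finite and nonempty, and the set of outcomes $X$ is finite, with $|X|\ge 2$. An *act* is a function $f:\Omega\to X$. A *subact* is such a function on an event $E\subseteq\Omega$.

A point $t=(v,p)$ of $\mathcal T=\mathbb R^X\times\mathbb R^\Omega_{++}$ consists of a valuation and a belief. It evaluates acts by
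$$U_t(f)=\sum_{\omega\in\Omega}p(\omega)\,v(f(\omega)).$$
It is a *type* if $U_t$ is injective on acts. The set of types is $\mathcal D$. A type induces a strict *ranking* of outcomes and a strict *likelihood order* of events. We write $\tau(v,Y)$ for the best outcome in $Y\subseteq X$.

We identify outcomes with unit vectors of $\mathbb R^X$, and an act $f$ with the matrix whose row $\omega$ is $f(\omega)$. Thus $U_t(f)=p^\top fv$, and this formula extends $U_t$ to all matrices.

**Definition 1.** An SCF is a mapping $\varphi:\mathcal D^n\to X^\Omega$. It is *strategy-proof* if $U_{t_i}(\varphi(t))\ge U_{t_i}(\varphi(t_i',t_{-i}))$ for every agent $i$, profile $t$ and type $t_i'$.

A strategy-proof SCF treats types with the same preference alike, so it is harmless that we do not normalize $v$ and $p$. A feasibility constraint only restricts the range of $\varphi$, about which we assume nothing.

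Write $\varphi(t;\omega)$ for the outcome in state $\omega$, and $X_\omega$ for the set of its possible values. A state is *binary* if $|X_\omega|=2$ and *rich* if $|X_\omega|\ge3$.

**Definition 2.** Agent $i$ *owns* $\omega$ if $|X_\omega|\ge2$ and, for each $x\in X_\omega$, she has a report that yields $x$ at $\omega$ whatever the others report.

A state has at most one owner.

An SCF is *unanimous* if it selects the constant act $x$ whenever everyone ranks $x$ first. It is *anonymous* if it is invariant under permutations of the agents. It is *neutral* if relabeling outcomes in all valuations relabels the selected act in the same way.

We use the following classical result.

**Theorem (Gibbard (1973), Satterthwaite (1975)).** Consider a strategy-proof function from all profiles of strict rankings of $X$ to $X$. If its range has at least three elements, it always selects one fixed agent's best element of the range.

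If the range is $\{a,b\}$, strategy-proofness directly implies that the choice is a monotone function of the set of agents who prefer $a$ to $b$.

## 3 Basic Rules and Amendments

A *rule on* an event $E$ is an SCF for the state space $E$, applied to the types $(v_i,p_i|_E)$. Given rules on the members of a partition of $\Omega$, their *product* selects the act that agrees with each of them. A product of strategy-proof rules is strategy-proof.

**Definition 3.** A *menu choice* selects a fixed agent's best element of a fixed set of subacts. A *vote* between distinct subacts $g$ and $h$ selects $g$ if the set of agents who prefer $g$ is winning, and $h$ otherwise. Supersets of winning sets are winning. Constant rules count as both menu choices and votes.

The *cell* of a profile of rankings $R=(R_1,\dots,R_n)$ is the set of type profiles with these rankings.

**Definition 4.** An SCF is a *two-stage rule* if the following hold.

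1. On each cell it coincides with a product of menu choices and votes.
2. For every agent $i$, reports $t_{-i}$, ranking $R_i$ and act $f$ that $i$ can obtain against $t_{-i}$, some report with ranking $R_i$ yields an act that is, in every state, at least as good as $f$ according to $R_i$.

**Definition 5.** A *two-outcome rule* is a two-stage rule for an outcome set $\{a,b\}\subseteq X$, applied to the restrictions of the valuations to $\{a,b\}$.

Such a rule asks who prefers $a$ to $b$, and the answers determine a product of menu choices and votes. Call $f^{-1}(a)$ the *$a$-event* of $f$. Condition 2 becomes a pair of inclusions. Each $a$-event that an agent can obtain by declaring for $b$ is contained in one she can obtain by declaring for $a$, and each of the latter contains one of the former. For example, the number of states that receive $a$ may increase with the support for $a$, while one agent chooses those states.

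The next rules are those of Bahel and Sprumont (2020), applied to a subset of the outcomes. A *proper covering* of $E$ is a family of events with union $E$ and empty intersection, none of which contains another.

**Definition 6.** Fix agents $i\ne j$ and $Y\subseteq X$ with $|Y|\ge3$. A *bilateral top selection from $Y$* on $E$ selects $\tau(v_i,Y)$ on an event $A(p)\subseteq E$ and $\tau(v_j,Y)$ on $E\setminus A(p)$. There are two versions.

- *Dictatorial:* $A(p)$ maximizes $p_i$ over a fixed proper covering of $E$.
- *Consensual:* $E$ is partitioned into fixed nonempty events $A$ and $B$. If $p_i(B)>p_i(A)$ and $p_j(A)>p_j(B)$, then $A(p)=B$. Otherwise $A(p)=A$.

The *basic rules* are the votes, the two-outcome rules and the bilateral top selections.

**Definition 7.** An SCF $\varphi$ is an *amendment* of an SCF $\psi$ if there are disjoint events $K_1,\dots,K_n$ with the following property. Whenever $\varphi(t;\omega)\ne\psi(t;\omega)$, the state $\omega$ belongs to some $K_i$, and both $\varphi(t_i,\cdot\,;\omega)$ and $\psi(t_i,\cdot\,;\omega)$ are constant.

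The difference $\varphi-\psi$ on $K_i$ then depends only on $t_i$. Calling it $\delta_i(t_i)$, we have $\varphi(t)=\psi(t)+\sum_i\delta_i(t_i)$. The amendment is *admissible* if, for all $i$, $t_i$ and $t_i'$,
$$U_{t_i}\big(\delta_i(t_i')-\delta_i(t_i)\big)\ \le\ \min_{t_{-i}}\,U_{t_i}\big(\psi(t_i,t_{-i})-\psi(t_i',t_{-i})\big).\tag{1}$$
Given $\psi$, this is a separate condition on each $\delta_i$.

**Example.** There are two states and $X=\{a,b,c\}$. Agent 1 receives her favorite outcome in the state she finds more likely. In the other state, agent 2 chooses between $a$ and $b$. This SCF is strategy-proof, but it is not a product of basic rules and menu choices. It is an amendment of the two-outcome rule in which agent 1 also chooses between $a$ and $b$.

## 4 The Main Results

We first prove three lemmas about small changes in one report.

For acts $f\neq g$, consider the polynomial $p^\top(f-g)v$. If $f-g$ has rank one, it equals $(p(A)-p(B))(v(a)-v(b))$ for some outcomes $a,b$ and disjoint events $A,B$. Otherwise it is irreducible, since a bilinear form can factor only into a linear form in $p$ and a linear form in $v$. A *wall* is, up to sign, one of the following polynomials:

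- a *valuation wall* $v(a)-v(b)$, with $a\ne b$;
- a *belief wall* $p(A)-p(B)$, with $A,B$ disjoint and nonempty, whose *support* is $A\cup B$;
- a *cardinal wall* $p^\top Dv$, with $D=f-g$ of rank at least two, whose *support* is the set of nonzero rows of $D$.

Types are the points of $\mathcal T$ where no wall vanishes, and the signs of the walls determine the preference. An *edge across* $W$ is an ordered pair of types at which $W$, and no other wall, has different signs.

**Lemma 1.** Let $\mathcal O\subseteq\mathcal T$ be open and connected. Any two types in $\mathcal O$ are joined by a finite sequence of types in $\mathcal O$ in which consecutive types have the same signs or form an edge.

*Proof.* Distinct walls are coprime. The points where two of them vanish therefore form an algebraic set of codimension at least two, whose removal leaves $\mathcal O$ connected. Join the two types by a path avoiding this set. Cover the path by a finite chain of balls in $\mathcal O$, on each of which at most one wall vanishes, and choose types in the overlaps. ∎

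We apply Lemma 1 to convex sets, and to sets $\{(v,p):p\in\mathcal P,\ p^\top Dv>0\}$ with $\mathcal P$ open and convex and $D$ of rank at least two. A set of the second form is connected. Indeed, each of its points $(v,p)$ is joined within it to $(D^\top p,p)$ by a segment, and the condition $D^\top p=0$ has codimension at least two.

For an edge $e=(t_i,t_i')$ of agent $i$, define the *jump*
$$J_e(t_{-i})=\varphi(t_i',t_{-i})-\varphi(t_i,t_{-i}).$$
Let $L_W$ be the space of matrices whose bilinear form is divisible by $W$. For the three kinds of wall, it consists respectively of the matrices $\gamma\otimes(a-b)$, the matrices $(1_A-1_B)\otimes\kappa$, and the multiples of $D$. When $A$ and $B$ are given, $xAy$ denotes the subact equal to $x$ on $A$ and $y$ on $B$.

**Lemma 2.** Let $\varphi$ be strategy-proof and let $e$ be an edge across $W$.

(a) $J_e$ takes values in $L_W$. Thus a jump across $v(a)-v(b)$ only exchanges $a$ and $b$. A nonzero jump across a belief wall only replaces some $xAy$ by $yAx$. A nonzero jump across a cardinal wall is $\pm D$.

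(b) If another agent moves along an edge across $W'$, then $J_e$ changes by an element of $L_W\cap L_{W'}$.

(c) $J_e$ depends on another agent's type only through the sign of $W$ and, in addition, her likelihood order if $W$ is a valuation wall, or her ranking if $W$ is a belief wall.

*Proof.* If the two ends of $e$ obtain different acts, each strictly prefers its own. The utility difference changes sign along $e$, so $W$ divides it. This proves (a).

The change in $J_e$ along another agent's edge $e'$ equals the change in $J_{e'}$ along $e$, which proves (b).

For $W\ne W'$, the space $L_W\cap L_{W'}$ is zero unless one wall is a valuation wall and the other a belief wall. Hence (c) follows from (b) and Lemma 1. ∎

A *domain* will mean either $\mathcal D^n$ or a cell.

**Lemma 3.** Let $\varphi$ be strategy-proof and let $E$ be an event. Suppose that every belief or cardinal wall with a nonzero jump in a given domain has its support inside $E$ or disjoint from $E$. Then, on that domain, $\varphi|_E$ is a strategy-proof rule on $E$.

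*Proof.* The subact $\varphi|_E$ changes only across valuation walls and walls supported in $E$. By Lemma 1, it depends on $t_i$ only through $(v_i,p_i|_E)$. Now let $p_i(\Omega\setminus E)$ tend to zero in the incentive constraints of $\varphi$. ∎

We can now state the first characterization.

**Theorem 1.** An SCF $\varphi:\mathcal D^n\to X^\Omega$ is strategy-proof if and only if it is a two-stage rule.

*Proof.* Under a two-stage rule, condition 1 excludes profitable misreports with the true ranking. Condition 2 then excludes all others.

For the converse, let $\varphi$ be strategy-proof. A wall is *collective* on a domain if some jump across it is nonconstant on that domain. A type is *concentrated on* $\omega$ if, between acts that differ at $\omega$, it always prefers the one with the better outcome there. Such types exist for every ranking. We establish three claims.

**Claim 1.** Let $W$ be a cardinal wall that is collective on $\mathcal D^n$, or a belief wall that is collective on a cell. Let $E$ be its support. On that domain, $\varphi|_E$ is a vote in which at least two agents are sometimes pivotal. The two subacts differ by $\pm D$ in the first case, and have the form $xAy$ and $yAx$ in the second.

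*Proof.* In the domain, jumps across $W$ depend only on the other agents' signs of $W$. Choose one edge across $W$ for each agent, including an edge with a nonconstant jump. Their ends generate a cube of $2^n$ profiles.

By Lemma 2(a), $\varphi|_E$ takes exactly two values $g,h$ on the cube, and they have the stated form. An agent's sign determines which she prefers, so strategy-proofness makes $\varphi|_E$ a vote on the cube. Since some jump is nonconstant, at least two agents are sometimes pivotal. Nobody is always pivotal, as she would be a dictator.

Replace the edge $e$ of a sometimes pivotal agent by another edge $e'$ across $W$, both oriented toward preferring $g$. The others' jumps do not change. Hence the new cube also has values $g,h$, and $J_{e'}-J_e$ is constant. Both jumps take values in $\{0,g-h\}$, and $J_e$ takes both. So $J_{e'}=J_e$. We have shown:

(∗) If the others' signs make an agent pivotal, both ends of each of her edges across $W$ obtain their preferred element of $\{g,h\}$ on $E$.

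It remains to extend the vote from the cube to the domain.

*Case 1: $W$ is cardinal.* Fix an agent $k$. Choose $i\ne k$ and signs at which $i$ is pivotal, and name the subacts so that $k$ prefers $g$ at these signs. Give $i$ the sign of preferring $h$. Let all agents other than $k$ report ends of edges across $W$ with the chosen signs. By (∗), every type of $k$ that prefers $g$ obtains $h$ on $E$.

In fact every report of $k$ yields $h$ on $E$. Otherwise some report changes $h(\omega)$ at some $\omega\in E$. A type concentrated on $\omega$ that ranks $h(\omega)$ last prefers $g$ to $h$, and it would gain from that report.

Let $e$ be an edge of $k$ across $W'\ne W$. By Lemma 2(b), $J_e$ does not change when another agent moves along an edge across $W$. So $J_e|_E=0$ whenever all the others report ends of such edges.

By Lemma 1, there is an edge across $W$ with any given likelihood order. Negating the valuations at both ends gives another, with the signs of all valuation and cardinal walls reversed. Lemma 2(c) therefore shows that $J_e|_E$ vanishes identically if $W'$ is a valuation or cardinal wall.

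Consequently, $\varphi|_E$ depends only on likelihood orders and signs of $W$. Every report can thus be replaced by an end of an edge across $W$ without changing $\varphi|_E$. Hence $J_e|_E$ also vanishes if $W'$ is a belief wall. By Lemma 1, $\varphi|_E$ depends only on the signs of $W$.

*Case 2: $W=p(A)-p(B)$.* Fix an agent $k$ and the others' reports, and suppose that she ranks $x$ above $y$. Let $f$ be the act obtained by a type $(v,p)$ in her cell. We make two observations.

First, if $k$ is pivotal, then $f|_E$ is her preferred element of $\{g,h\}$. By Lemma 1, any point of the closure of her cell where $W=0$ is a limit of edges across $W$. Approach the belief with equal mass on $\alpha\in A$ and $\beta\in B$ and none elsewhere. Then (∗) and strategy-proofness give
$$u(f(\alpha))+u(f(\beta))\le u(x)+u(y)\tag{2}$$
for every valuation $u$ weakly consistent with her ranking. Take $u$ to be the indicator of an upper set. We find that $f$ is nowhere above $x$ on $E$, and is not above $y$ at both $\alpha$ and $\beta$. So $f|_E$ is statewise weakly dominated by $xAy$ or $yAx$.

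Next approach the point obtained from $(v,p)$ by setting $p|_E=0$. This gives an obtainable act that equals her preferred subact on $E$ and has at least the utility of $f$ outside $E$. Optimality of $f$ proves the first observation.

Second, if all her types with $p(A)>p(B)$ obtain $yAx$ on $E$, then $f|_E=yAx$. Inequality (2) still holds, by approximation with these types. Approaching the belief supported on $\alpha$ shows also that $f(\alpha)$ is not above $y$. Thus $yAx$ weakly dominates $f|_E$, and setting $p|_E=0$ gives equality as before. The same holds with $A$ and $B$ interchanged.

Now suppose that the supporters of $g$ form a winning set $S$. If $S$ is minimal, one of its members is pivotal, and the first observation gives $g$. Otherwise $S\setminus\{k\}$ is winning for some $k\in S$. By induction on $|S|$, all types of $k$ that prefer $h$ obtain $g$, so the second observation gives $g$. The argument for $h$ is symmetric. ∎

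**Claim 2.** On the cell of $R$, $\varphi$ is the product of the votes of Claim 1, a constant, and a menu choice by each agent $i$ on a possibly empty event $Z_i(R)$.

*Proof.* On the support of a vote, jumps across every other wall vanish. These supports are therefore disjoint. On the remaining states, the effect of one agent's change of report within the cell is independent of the others' reports, by Lemma 1.

Suppose that $i$ can change the outcome at such a state. Then some report of hers fixes that outcome regardless of the others. By the same independence, no other agent ever affects it in the cell. Let $Z_i(R)$ be the set of these states. Lemma 3 applies to $Z_i(R)$, so $i$ obtains her best subact among those selected there in the cell. ∎

**Claim 3.** Condition 2 of Definition 4 holds.

*Proof.* Fix $R_i$ and an obtainable act $f$. Let $r(x)$ be the position of $x$ in $R_i$, counted from the top, and let $m>|\Omega|+1$. Set
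$$v(x)=-m^{r(x)},\qquad p(\omega)=m^{-r(f(\omega))}.$$
Worsening $f$ in one state costs at least $m-1$, while improving it in one state gains less than $1$. A type near $(v,p)$ therefore prefers $f$ to every act that is worse in some state. By strategy-proofness, it obtains an act that is nowhere worse. ∎

Claims 2 and 3 prove Theorem 1. ∎

Theorem 1 allows the partition, the menus and the votes to change from cell to cell. Our main result shows that the cells share one structure.

**Theorem 2.** An SCF $\varphi:\mathcal D^n\to X^\Omega$ is strategy-proof if and only if it is an admissible amendment of a product of basic rules.

*Proof.* For an amendment, the terms $\delta_j(t_j)$ with $j\ne i$ cancel from agent $i$'s incentive constraints, which become (1). So it suffices to show that a strategy-proof $\varphi$ is an amendment of a product of basic rules.

We use induction on $|\Omega|$. If a cardinal wall is collective, Claim 1 and Lemma 3 split $\varphi$ into a vote and a strategy-proof rule on the remaining states, if there are any. The induction hypothesis then applies. We may therefore assume that *no cardinal wall is collective*.

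**Claim 4.** Every rich state has an owner.

*Proof.* If the outcome at $\omega$ is $x$, it remains $x$ when an agent switches to a type concentrated on $\omega$ with top $x$. Fix a concentrated type for each ranking. On these types, the outcome at $\omega$ is a strategy-proof function of rankings with range $X_\omega$. It has a dictator $i$.

Suppose that her concentrated type with top $x\in X_\omega$ obtains $z\neq x$ against some reports. Switching the others to their concentrated types with top $z$ preserves $z$, a contradiction. ∎

**Claim 5.** Suppose that $W=p(A)-p(B)$ is collective on some cell and that its support contains a rich state $\omega$. Then $\varphi|_{A\cup B}$ is, on all of $\mathcal D^n$, a consensual top selection from $X_\omega$.

*Proof.* Say $\omega\in A$. Let $i$ own $\omega$, and put $Y=X_\omega$. Call $R$ *active* if $W$ is collective on its cell. Let $P(R)\subseteq Y$ be the pair of outcomes in the resulting vote. A *move* from an active $R$ is one agent's swap of two adjacent outcomes that do not form the pair $P(R)$.

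*Step 1: moves preserve the vote.* Some $x\in P(R)$ is not involved in the swap. For either sign of $W$, the swap is realized by an edge across a valuation wall, and such an edge leaves the $x$-event unchanged. So the location of $x$, on $A$ or on $B$, is the same function of the signs after the swap. Some sometimes pivotal agent is not the mover, and her jump across $W$ remains nonconstant. Thus the new profile is active. Its pair contains $x$, so the move is reversible. The other member of the pair is unchanged or is replaced by the outcome it was swapped with.

Let $\mathcal C$ be the set of profiles reachable by moves from one active profile. A type of $i$ concentrated on $\omega$ obtains $x(R):=\tau(v_i,Y)$ there. Hence $P(R)=\{x(R),y(R)\}$ for some $y(R)$, and $x(R)$ is on $A$ whenever $p_i(A)>p_i(B)$. Since $i$ does not dictate the vote, $x(R)$ is on $A$ at more than half of the sign profiles.

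This property distinguishes $x(R)$ from $y(R)$. The location of $x(R)$ is therefore the same function of the signs throughout $\mathcal C$. Call the agents on whom it depends *voters*. Votes are monotone, so whether a given voter ranks $x(R)$ above $y(R)$ is constant on $\mathcal C$.

*Step 2: a move by $i$ does not change $y(R)$.* Suppose that her swap of $y$ and $z$ changes the pair $(x,y)$ to $(x,z)$. A voter $k\ne i$ ranks $x$ on the same side of $y$ and $z$. At both profiles, slide $x$ in her ranking until it is adjacent to the nearer of the two, say $y$. These swaps are moves and change neither pair.

At the profile with pair $(x,z)$, let $k$ swap $x$ and $y$. This is a move and preserves the pair. Now let $i$ reverse her swap. By Lemma 2(c), this again changes $z$ to $y$, because $k$'s comparison of $y$ and $z$ has not changed. We reach the pair $(x,y)$ with $k$'s comparison of $x$ and $y$ reversed, contrary to Step 1.

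*Step 3: there is just one other voter $j$, and $y(R)=\tau(v_j,Y)$.* For any $z\in Y\setminus P(R)$, agent $i$ can raise $z$ to the top of $Y$ by moves, without changing $y(R)$. So each voter $k\ne i$ ranks $y(R)$ first in $Y$ throughout $\mathcal C$, or last throughout.

In the second case, let her lower $z$ until it passes $y(R)$. The last swap replaces $y(R)$ by $z$. A type with the final ranking and almost all its belief on $A\cup B$ would gain by undoing that swap. So the first case holds.

If there were two such voters, one of them could raise $z$ to the top of $Y$ by moves, and their tops would differ. Hence there is exactly one, $j$. It follows that $\varphi|_{A\cup B}$ agrees on $\mathcal C$ with the consensual top selection $\chi$ of Definition 6.

*Step 4: extension to all profiles.* Agents $i$ and $j$ can each move her top in $Y$ to any element outside the current pair. As $|Y|\ge3$, they can reach every ordered pair of distinct tops. Any other agent can make any adjacent swap, after the pair is changed if necessary. Finally, $i$ and $j$ can rearrange their rankings while keeping their tops in $Y$. So $\mathcal C$ contains all profiles at which these tops differ.

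Let $\Delta=\varphi|_{A\cup B}-\chi$, and take an edge of $i$ across a valuation or cardinal wall. The jump of $\Delta$ depends on $v_j$ only through the sign of the wall in the first case, and not at all in the second. Since $|Y|\ge3$, we can keep this sign and give $j$ a top in $Y$ different from $i$'s tops at both ends. The jump is then zero. So $\Delta$ is independent of $v_i$, by Lemma 1. Choosing $v_i$ with a top different from $j$'s gives $\Delta=0$. ∎

Lemma 3 splits off such a consensual rule. By induction, we may also assume that *no rich state lies in the support of a wall that is collective on a cell*, where the wall is a belief or cardinal wall.

Let $\omega$ be rich, with owner $i$. By Claim 2, in each cell $\omega$ has a constant outcome or belongs to $Z_i(R)$. It cannot belong to another agent's event, since a concentrated type of $i$ fixes its outcome. Thus
$$\varphi(t;\omega)=\lambda_{t_i}(R_{-i})$$
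for a function $\lambda_{t_i}$, which we call the *label* of $\omega$ at $t_i$. Using concentrated types for the other agents shows that labels are strategy-proof. So a label is a constant, a nonconstant vote between two outcomes, or $\tau(v_j,Y)$ for some $j\neq i$ and $|Y|\ge3$.

**Claim 6.** Suppose that the range of $\lambda_{t_i}$ contains $a\ne b$. If $t_i'$ has the same likelihood order as $t_i$ and compares $a$ and $b$ in the same way, then $\lambda_{t_i'}=\lambda_{t_i}$. A label $\tau(v_j,Y)$ with $|Y|\geq 3$ is unchanged by any change of $v_i$.

*Proof.* By Lemma 2(c), the two labels respond identically to adjacent swaps of $a$ and $b$, and some response is nonzero. These responses determine the label. Its range consists of $a$, $b$, and those $z$ for which all responses vanish when everyone ranks $z$ first. Given the range, the responses identify the vote or the agent $j$.

For the last assertion, any two rankings of $Y$ each agree on some pair with a common third ranking. Apply the first assertion twice. ∎

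The next claim allows us to compare labels at different beliefs. A type is *focused on* $a$ if, between acts with different $a$-events, it always prefers the one whose $a$-event is more likely. For a given belief, this holds whenever $v$ is close enough to the indicator $1_a$.

**Claim 7.** Let $i$ own the rich state $\omega$. Fix an edge along which some $j\neq i$ raises $a$ above $b$, and fix the remaining agents' reports. Let $f_0(s)$ and $f_1(s)$ be the acts selected at the two ends when $i$ reports $s$. Suppose that $f_0(s^*;\omega)=b$ and $f_1(s^*;\omega)=a$ for some $s^*$ that ranks $a$ above $b$. Then $f_0(s;\omega)\in\{a,b\}$ for every $s$ focused on $a$.

*Proof.* For $s=(v,p)$ with $v(a)>v(b)$, Lemma 2 gives
$$f_1(s)-f_0(s)=\gamma(p)\otimes(a-b),$$
where $\gamma$ depends only on the likelihood order. Fix a ranking $R_i$ with $a$ first and $b$ last. Together with the reports defining $f_0$, it determines a cell. Let $Z$ and $M$ be agent $i$'s event and menu in that cell.

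We have $\omega\in Z$, since $i$ obtains $b$ there with the belief of $s^*$, and $a$ with a concentrated type. Also,
$$\gamma\ge0\quad\text{on }Z.\tag{3}$$
Indeed, within the cell the outcome at a state of $Z$ does not depend on $j$'s type. If raising $a$ changed that outcome from $a$ to $b$, a type of $j$ in the cell concentrated on that state would manipulate.

Given an ordered partition of $\Omega$ into layers, a *layered type* has ranking $R_i$, is focused on $a$, and finds each state much more likely than all lower layers together. Precisely, we take $v=1_a+\varepsilon u$, fixing first $u$, then sufficiently large likelihood ratios, and then a sufficiently small $\varepsilon$. All choices are generic. Such a type secures $a$ on its entire top layer whenever it can. If its first layers are $F$ and $\{\omega\}$, then among acts with $a$-event $F$ it first maximizes the outcome at $\omega$.

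Call a subset of $Z$ *available* if it lies in the $a$-event of an element of $M$. A focused type chooses from $M$ a subact whose $a$-event is a maximal available set. Take a focused type with ranking $R_i$ and the belief of $s^*$. Adding $\omega$ to its maximal available set gives an unavailable set. Let $C$ be a minimal unavailable subset of it. Then $\omega\in C$. By (3), this type obtains $a$ on all of $C$ under $f_1$.

Call an element of $M$ *bad* if its $a$-event is a maximal available set and its outcome at $\omega$ is outside $\{a,b\}$. If the claim fails at $s$, there is a bad element. To see this, take a layered type whose first layers are the $a$-event of $f_0(s)$ and $\{\omega\}$. Under $f_0$ it obtains the same $a$-event, which is maximal because $s$ is focused. At $\omega$ it obtains an outcome at least as good as $f_0(s;\omega)$, and hence better than $b$. Its choice from $M$ is bad.

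Choose a bad element whose $a$-event $F$ maximizes $|F\cap C|$, and put $S=F\cup C$. Let $\mathcal O$ be the convex open set of points with ranking $R_i$ at which each state of $S$ is more likely than $\Omega\setminus S$. We show that
$$\gamma|_S\ne0\quad\text{at every type in }\mathcal O.\tag{4}$$
This holds for the layers $C$, $S\setminus C$, $\Omega\setminus S$, since $f_1$ then gives $a$ on all of $C$ and $f_0$ cannot. Along an edge in $\mathcal O$, $\gamma$ can change only across a belief wall, and then by a multiple of $1_A-1_B$. As the wall changes sign in $\mathcal O$, either both or neither of $A$ and $B$ meet $S$. So if $\gamma|_S$ changes, one coordinate rises and another falls. By (3), it is then nonzero at both ends. Lemma 1 gives (4).

Now take $s'=(v,p')$ with layers
$$F,\qquad\{\omega\},\qquad S\setminus(F\cup\{\omega\}),\qquad\Omega\setminus S.$$
Its choice from $M$ is bad and has $a$-event $F$. By (3) and (4), there is a state $\omega'\in C\setminus F$, different from $\omega$, at which $f_1(s')$ gives $a$. Put $H=(F\cap C)\cup\{\omega'\}$. This is a proper subset of $C$, so it is available. Moreover, $f_1(s')$ gives $a$ on all of $H$.

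Obtain $p''$ from $p'$ by raising the weights on $H$ until $H$ is a top layer. The state $\omega'$ depends only on $p'$, so we may take $\varepsilon$ small enough that both $s'$ and $s''=(v,p'')$ are focused. We have only added weight where $f_1(s')$ gives the best outcome. Hence $f_1(s'')=f_1(s')$.

The acts $f_0$ and $f_1$ differ only by exchanging $a$ and $b$, so $f_0(s'';\omega)=f_0(s';\omega)\notin\{a,b\}$. The choice of $s''$ from $M$ is therefore bad, and its $a$-event contains $H$. This contradicts the maximality of $|F\cap C|$. ∎

**Claim 8.** At a rich state, either all nonconstant labels are votes between the same two outcomes, or they all equal $\tau(v_j,Y)$ for the same $j$ and $Y$.

*Proof.* In each remaining case we find labels $\lambda,\lambda'$ and an adjacent swap of $a$ and $b$ with two properties. The label $\lambda$ responds to the swap and occurs at a type ranking $a$ above $b$. The label $\lambda'$ selects some $z\notin\{a,b\}$ there and occurs at a type focused on $a$. This contradicts Claim 7.

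Suppose that $\lambda$ is a vote on $\{a,b\}$ occurring with $a$ above $b$, and that $\lambda'$ is a vote on a different pair $\{c,d\}$ occurring with $c$ above $d$. We cannot have both $d=a$ and $b=c$, so by symmetry assume $d\ne a$. By Claim 6, $\lambda'$ occurs at a type focused on $a$. Let all agents other than the owner rank some $z\in\{c,d\}\setminus\{a,b\}$ first, and choose their comparisons of $a$ and $b$ so that one of them is pivotal for $\lambda$.

If $\lambda$ is a vote and $\lambda'=\tau(v_{j'},Y')$, argue in the same way with $z\in Y'\setminus\{a,b\}$.

Finally, let $\lambda=\tau(v_j,Y)$ and $\lambda'=\tau(v_{j'},Y')$ be distinct. Each occurs with every ranking of the owner, and at focused types. If $j\ne j'$, let $j$ rank two outcomes $a,b\in Y$ on top, and let $j'$ rank some $z\in Y'\setminus\{a,b\}$ first. If $j=j'$, we may assume that there is $z\in Y'\setminus Y$. Let $j$ rank $z$ first and two outcomes $a,b\in Y$ next. ∎

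Call a state *private* if its outcome depends on at most one agent's report. Every other state now has a well-defined *kind*. The kind is $\{a,b\}$ if the state is binary with these outcomes, or is rich with labels that vote between them. The kind is $(i,j,Y)$ if the state is rich, is owned by $i$, and has the label $\tau(v_j,Y)$ with $|Y|\ge 3$.

A state with owner $i$ is *settled* at $t_i$ if $\varphi(t_i,\cdot\,;\omega)$ is constant. A state without an owner is never settled. Put $\varphi^*(t;\omega)=*$ if $\omega$ is settled, and $\varphi^*(t;\omega)=\varphi(t;\omega)$ otherwise.

**Claim 9.** Let $\Gamma$ be the set of all states of one kind. If the kind is $\{a,b\}$, then $\varphi^*|_\Gamma$ depends only on the agents' comparisons of $a$ and $b$ and their likelihood orders on $\Gamma$. If the kind is $(i,j,Y)$, the set of settled states in $\Gamma$ depends only on $i$'s likelihood order on $\Gamma$.

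*Proof.* First consider a nonconstant jump $(1_A-1_B)\otimes\kappa(t_{-k})$ across a belief wall. No state in $A\cup B$ is private. If one has kind $\{a,b\}$, the differences between values of $\kappa$ span the line through $a-b$. If one has kind $(i,j,Y)$, then $k=i$, and $\pm\kappa$ equals $\tau(v_j,Y)$ minus a constant. These descriptions are mutually exclusive and identify the kind. So all states in $A\cup B$ have the same kind.

Let $\Gamma$ have kind $\{a,b\}$, and let $\omega\in\Gamma$. Take an edge of an agent $k$ across any wall other than $v(a)-v(b)$ and the belief walls supported in $\Gamma$. Row $\omega$ of its jump is constant. For a cardinal wall, this is our standing assumption. For a belief wall, it follows from the preceding paragraph. For a valuation wall, the row is zero unless $\omega$ is rich and $k$ owns it. In that case Claim 6 shows that the two labels are equal or are both constant.

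If the row is zero, $\varphi^*(\cdot\,;\omega)$ does not change along the edge. If it is a nonzero constant, $k$ can force two different outcomes at $\omega$. She is then its owner, and both ends settle it. Again $\varphi^*(\cdot\,;\omega)$ does not change. Lemma 1 gives the first assertion.

For kind $(i,j,Y)$, the settled set is independent of $v_i$ by Claim 6. The same argument shows that it does not change across belief walls whose support is not contained in $\Gamma$. ∎

We now construct the product $\psi$. On the private states, let $\psi$ be a constant with $\psi(\omega)\in X_\omega$. A private state with a nonconstant outcome has an owner and is always settled. On each class $\Gamma$ of states of one kind, we define a basic rule as follows.

*Kind $\{a,b\}$.* Let $\theta$ be a type for the outcomes $\{a,b\}$ and the states $\Gamma$, with belief $q$. Lift it to a type $\hat\theta\in\mathcal D$ whose belief is $q$ on $\Gamma$ and very small elsewhere. Take the valuation near $1_a$ if $\theta$ prefers $a$, and near $-1_a$ otherwise. The lift then compares acts first by the $q$-weight of their $a$-event within $\Gamma$, in the same direction as $\theta$.

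Let $\psi(\theta_1,\dots,\theta_n)$ give $a$ at the states of $\Gamma$ where $\varphi(\hat\theta_1,\dots,\hat\theta_n)$ does, and $b$ at the others. A manipulation of $\psi$ would lift to one of $\varphi$. So $\psi$ is strategy-proof, and by Theorem 1 it is a two-outcome rule.

If a profile $t$ restricts to $\theta$, Claim 9 gives $\varphi^*(t;\omega)=\varphi^*(\hat\theta;\omega)$. If this value is $a$ or $b$, then $\varphi$ and $\psi$ agree at $\omega$. Otherwise it is $*$, and the owner's report fixes the outcome at $\omega$ under both rules.

*Kind $(i,j,Y)$.* Let $A(q)$ be the set of settled states in $\Gamma$ when $i$'s belief on $\Gamma$ is $q$. On $\Gamma\setminus A(q)$ the outcome is $\tau(v_j,Y)$. Fix $a\in Y$. By Claim 7, a type focused on $a$ obtains at each settled state an outcome in $\{a,b\}$, for every $b\in Y\setminus\{a\}$. As $|Y|\ge3$, this outcome is $a$.

Let $\tau(v_j,Y)\ne a$, and consider focused types of $i$ with very little belief outside $\Gamma$. Their $a$-event within $\Gamma$ is $A(q)$. By strategy-proofness, $A(q)$ maximizes $q$ over the family $\mathbb A$ of all values of $A(\cdot)$.

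This family is a proper covering. No member contains another, since each is a maximizer. Each state is settled at a type concentrated on it. No state of $\Gamma$ is always settled, since none is private. Let $\psi$ be the dictatorial top selection from $Y$ with covering $\mathbb A$. It can differ from $\varphi$ only on $A(q)$, where $i$'s report fixes the outcome under both rules.

Thus $\varphi$ is an amendment of $\psi$, with $K_i$ the set of states owned by $i$. This proves Theorem 2. ∎

The proof uses amendments only at states with an owner, and bilateral top selections only at rich states. An anonymous SCF has no owners, since owners are unique. Together with Claim 4, this gives the following.

**Corollary 1.** A strategy-proof SCF under which no state has an owner is a product of votes and two-outcome rules. In particular, this holds for every anonymous strategy-proof SCF.

Amendments of shared decisions also disappear under neutrality or unanimity. Part (b) below is the theorem of Bahel and Sprumont (2020) for unconstrained acts, which we have not used.

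**Corollary 2.** Let $|X|\ge3$.

(a) An SCF is strategy-proof and neutral if and only if it is a product of bilateral top selections from $X$ and menu choices whose menus are invariant under permutations of $X$.

(b) An SCF is strategy-proof and unanimous if and only if it is a product of bilateral top selections from $X$ and rules that select one fixed agent's top outcome.

*Proof.* The listed rules have the stated properties. Conversely, either axiom gives $X_\omega=X$ for all $\omega$. No cardinal wall is then collective, and the consensual rules of Claim 5 select from $X$. Split these off. The remaining rule inherits the axiom.

Every nonconstant label has range $X$. Under neutrality, this follows from Claim 8, because a relabeled label is again a label of the same state. Under unanimity, a nonconstant label that omits $z$ would occur at a type with top $z$, by Claim 6, which is impossible. So every class $\Gamma$ has a kind $(i,j,X)$.

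Suppose that a type of $i$ with top $a$ obtains another outcome at a settled state $\omega\in\Gamma$. Give $j$ the top $a$, and let $B$ be the set of states in $\Gamma$ where the selected act is not $a$. Choose $A_0\in\mathbb A$ with $\omega\notin A_0$. Raise $i$'s weights on $A_0\setminus B$ until each exceeds the total weight outside that set. The selected act does not change, so all of $B$ remains settled. The new settled set is at least as likely as $A_0$, so it contains $A_0\setminus B$. It therefore contains $A_0\cup\{\omega\}$, which is impossible in a proper covering.

Hence $\varphi$ is a bilateral top selection on each class. By Lemma 3, the rule on the private states is a product of menu choices. Take each menu to be the range of its rule. Neutrality makes these menus invariant, and unanimity makes each of them deliver the chooser's top outcome. ∎

## 5 Conclusion

We have described the strategy-proof SCFs over social acts, for finite sets of states and outcomes and strict subjective expected utility preferences, with no further axiom. Shared decisions are limited to votes between two subacts, rules with two outcomes, and bilateral divisions of an event. Intensities of valuation can matter only in a vote between two fixed subacts or in one agent's amendments. Since the range is arbitrary, these limits apply under every feasibility constraint, and to every stronger incentive requirement, including obvious strategy-proofness. Our arguments do not cover indifferences or infinite state spaces.
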